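# Variance Unfolding Localizes at the Optimal Rate, Even with Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semidefinite programming is a standard tool for recovering a point cloud from the distances between nearby points. Consider $n$ random points in $\mathbb R^d$, a connection radius $r$, and errors of size $\Delta$ in the squared distances. In this setting Javanmard and Montanari proved an error bound of order $(nr^d)^5\Delta/r^4$ for trace minimization. We show that maximum variance unfolding with an $\ell_1$ loss has error $O(\Delta/r^2)$, and that this rate is minimax optimal over neighbourhood graphs of scale $r$. The bound holds down to the connectivity scale, depends only on the average error, and persists when an adversary overwrites a constant fraction of the measurements at every node. Restricting the variance to pairs within a given number of hops extends it from convex domains to all domains with $C^1$ boundary. We also remove the factor $(nr^d)^5$ from the bound for trace minimization, and obtain the rate $(\log n/n)^{2/d}$ for isometric manifold learning without convexity.

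## 1. Introduction

In manifold learning, sensor network localization and molecular conformation, distances can be measured only between points that are close to each other. The task is to assemble these measurements into global coordinates. Small errors can accumulate across the cloud, and some measurements may be entirely wrong.

A popular approach drops the constraint on the dimension, which turns the task into a semidefinite program. The relaxed configuration can then bend into the extra dimensions. Maximum variance unfolding (MVU) [15] counters this by rewarding configurations that are spread out. Biswas et al. [4] combined this reward with an $\ell_1$ loss and reported good empirical accuracy.

The theory is less complete. Javanmard and Montanari [6] considered $n$ uniform points in a cube, with the squared distances of all pairs within radius $r$ known up to an error $\Delta$. For the program that minimizes the trace of the Gram matrix, they placed the worst-case error between

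$$c\min\{\Delta/r^4,1\}\qquad\text{and}\qquad C(nr^d)^5\,\Delta/r^4 .\tag{1}$$

The lower bound concerns that particular program. The relative error of a typical measurement is only $\Delta/r^2$, and John's rigidity theorem [7] suggests that this is the right order for the global error too. Three questions remain. Is the factor $(nr^d)^5$ necessary? Can a convex program attain $\Delta/r^2$? Can it do so in the presence of outliers?

We answer all three. Our main result is that unfolding with an $\ell_1$ loss has error $O(\Delta/r^2)$ under a constant fraction of adversarial outliers per node. We prove a matching minimax lower bound, and we show that the left side of (1) is the true rate of trace minimization.

The analyses of Isomap [13], MDS-MAP and MVU in [2, 3, 9, 10] compare distances with the lengths of paths through the sample. Such paths zigzag, so the bounds contain a sampling term that does not tend to zero when $r\asymp(\log n/n)^{1/d}$. Their recovery guarantees also require convexity, and MVU can be inconsistent without it [3]. Patch registration has stability bounds in terms of spectral quantities of the patch system [5]. Guarantees based on matrix completion [12] assume uniformly sampled pairs, most of which are far apart. Besides [6], the work nearest to ours is [1], which attains the minimax rate for noiseless manifold learning on convex domains by first reconstructing the surface. These results do not cover adversarial outliers.

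Our proof replaces a path by a moving signed mass whose barycentre travels along an exact straight line. This removes the sampling term, and it spreads the load over so many edges that outliers have little influence.

**Outline.** Section 2 sets up the model and the estimator. Section 3 states the main results, and Section 4 treats two examples. The proofs are in Section 5.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $B(p,s)$ for a closed ball, and $\delta_i$ for the $i$th unit vector of $\mathbb R^n$. A pair is an unordered pair of distinct nodes. For a symmetric matrix $Z$ and a set $\mathcal S$ of pairs, $\langle Z\rangle_{\mathcal S}$ is the mean of $|Z_{ij}|$ over $\mathcal S$. We omit the subscript when $\mathcal S$ contains all pairs. The sum of the absolute entries of a matrix is $\|\cdot\|_1$. Unless stated otherwise, $c,C>0$ depend only on $d$ and the constant $A$ below, and may change from line to line.

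## 2. Problem Formulation

### 2.1 Point Clouds and Neighbourhood Graphs

The unknown points $x_1,\dots,x_n$ lie in a compact set $\Omega\subset\mathbb R^d$, $d\ge2$, scaled to have diameter one. Let $D^*_{ij}=|x_i-x_j|^2$, and let $N(p,s)$ count the points in $B(p,s)$. Measurements are available on the edges of a graph $\mathcal G=(\{1,\dots,n\},\mathcal E)$. We fix $A\ge2$ and make three assumptions.

- **(A1) Domain.** For $p\in\Omega$ and $0<s\le1$, the set $\Omega\cap B(p,s)$ contains a ball of radius $s/A$. Any $p,p'\in\Omega$ are joined by a path in $\Omega$ of length at most $A|p-p'|$.
- **(A2) Sample.** For some $r_0>0$, we have $ns^d/A\le N(p,s)\le Ans^d$ whenever $p\in\Omega$ and $r_0\le s\le1$.
- **(A3) Graph.** Every pair at distance at most $r$ is an edge, and no edge is longer than $Ar$. Here $C_0r_0\le r\le1$, for a sufficiently large $C_0=C_0(d,A)$.

Assumption (A1) holds, for some $A$, if $\Omega$ is a convex body or a $C^1$ domain, by which we mean the closure of a bounded connected open set with $C^1$ boundary.

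Suppose the points are independent, with a density bounded above and below on $\Omega$. Then (A2) holds with probability tending to one for $r_0\asymp(\log n/n)^{1/d}$. This follows from Chernoff's inequality and a union bound over dyadic radii and an $r_0/4$-net of centres. Assumption (A3) then covers radius graphs and $k$-nearest-neighbour graphs whose degrees are at least a sufficiently large multiple of $\log n$.

We measure local non-convexity by

$$\omega(s)=\sup_{p\in\Omega}\ s^{-d}\operatorname{vol}\{p'\in\Omega\cap B(p,s):[p,p']\not\subset\Omega\}.$$

For convex $\Omega$ we have $\omega=0$. For a $C^1$ domain, $\omega(s)\to0$ as $s\to0$. Indeed, inside a small ball $B(p,s)$ that meets the boundary, $\Omega$ has the form $\{z_d\ge\psi(z_1,\dots,z_{d-1})\}$ in suitable orthonormal coordinates. Here $|\nabla\psi|\le\kappa(s)$, with $\kappa(s)\to0$ uniformly in $p$. If $[p,p']$ leaves $\Omega$, then $z_d-\psi$ has an interior minimum along it, so $|p'_d-p_d|\le\kappa(s)s$. Hence $\omega(s)\le C\kappa(s)$.

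### 2.2 Recovery via Unfolding

We observe

$$y_{ij}=D^*_{ij}+\xi_{ij},\qquad\{i,j\}\in\mathcal E .$$

The errors may be chosen by an adversary who knows the points. On an unknown set $\mathcal O\subset\mathcal E$ of *outliers* they are unrestricted. The other errors enter our bounds only through

$$\bar\Delta=\frac1{|\mathcal E|}\sum_{\{i,j\}\in\mathcal E\setminus\mathcal O}|\xi_{ij}| .$$

In the model of [6] we have $\mathcal O=\emptyset$ and $\bar\Delta\le\Delta$.

Let $\mathcal D$ be the cone of matrices $D_{ij}=Q_{ii}+Q_{jj}-2Q_{ij}$ with $Q\succeq0$. These are the squared-distance matrices of $n$ points in a Euclidean space of any dimension. Choose an integer *horizon* $H$ between $1$ and the diameter of $\mathcal G$, and let $\mathcal P$ consist of the pairs joined by a path with at most $H$ edges. The estimator is

$$\hat D\in\operatorname*{arg\,min}_{D\in\mathcal D}F(D),\qquad F(D)=\langle D-y\rangle_{\mathcal E}-\frac{\lambda}{|\mathcal P|}\sum_{\{i,j\}\in\mathcal P}D_{ij}.\tag{2}$$

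This is a semidefinite program of polynomial size. It does not use $\mathcal O$ or the noise level. When $H$ is the diameter of $\mathcal G$, the reward is a multiple of the variance, and (2) is the anchor-free form of the program in [4].

## 3. When Is Unfolding Accurate?

The accuracy of (2) depends on whether mass can be moved between pairs of nodes along straight lines without overloading the edges.

A *route* for the pair $\{i,j\}$ is a sequence $\nu_0=\delta_i,\nu_1,\dots,\nu_m=\delta_j$ in $\mathbb R^n$ such that

$$\sum_u\nu_t[u]=1,\qquad\sum_u\nu_t[u]\,x_u=p_t:=x_i+\frac tm(x_j-x_i).\tag{3}$$

Negative entries are allowed. Put $a_t=\nu_t-\nu_{t-1}$ and $b_t=a_{t+1}-a_t$. On each pair $\{u,v\}$, the route places a *stretching load* $f$ and a *full load* $g$:

$$f[u,v]=m\sum_{t=1}^m\big|a_t[u]a_t[v]\big|,\qquad g[u,v]=f[u,v]+m^3\sum_{t=1}^{m-1}\big|b_t[u]b_t[v]\big|.$$

**Definition 1.** The graph *carries* $(\mathcal O,\mathcal P)$ with constant $K$ if both conditions below hold.

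1. The pairs in $\mathcal O$ have routes whose full loads sum to at most $\frac14\mathbf 1_{\mathcal E}$.
2. The pairs in $\mathcal P$ have routes whose stretching loads sum to at most $K\frac{|\mathcal P|}{|\mathcal E|}\mathbf 1_{\mathcal E}+\frac14\mathbf 1_{\mathcal P}$.

The inequalities are between functions on the set of all pairs. Routes are used only in the analysis.

**Lemma 2.** Assume (A1)–(A3). There is $c_0=c_0(d,A)>0$ with the following property. Suppose that $\omega(2AHr)\le c_0$ and that at most a fraction $c_0$ of the edges at each node are outliers. Then $\mathcal G$ carries $(\mathcal O,\mathcal P)$ with $K=CH^2$.

This leads to our main result.

**Theorem 3.** Under the hypotheses of Lemma 2, there is $c_1=c_1(d,A)>0$ such that for $0<\lambda\le c_1/H^2$ the program (2) has a solution, and every solution satisfies

$$\langle\hat D-D^*\rangle\le C\,(Hr)^{-d-6}\,\bar\Delta/\lambda.\tag{4}$$

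In particular, the choice $\lambda=c_1/H^2$ gives

$$\langle\hat D-D^*\rangle\le C\,\bar\Delta/r^2\tag{5}$$

in each of the following cases.

- (a) $\Omega$ is convex and $H$ is the diameter of $\mathcal G$.
- (b) $\Omega$ is a $C^1$ domain, $r\le\rho_0$ and $H=\lfloor\rho_0/r\rfloor$. Here $\rho_0>0$ is any sufficiently small constant, depending on $\Omega$ and $A$. The constant in (5) then also depends on $\rho_0$.

If the measurements outside $\mathcal O$ are exact, then $\hat D=D^*$. In general $\hat D$ need not come from points in $\mathbb R^d$. Classical scaling turns it into coordinates at the cost of a constant factor.

> **Algorithm 1 (Rounding).** Input: $\hat D\in\mathcal D$ and the dimension $d$.
>
> 1. Form $\hat Q=-\frac12J\hat DJ$, where $J=I-\mathbf 1\mathbf 1^\top/n$.
> 2. Keep the $d$ largest eigenvalues of $\hat Q$ and factor the result as $\hat X\hat X^\top$, with $\hat X\in\mathbb R^{n\times d}$.
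> 3. Return the rows $\hat x_1,\dots,\hat x_n$ of $\hat X$.

Let $X\in\mathbb R^{n\times d}$ contain the centred true points. We use two measures of error:

$$\operatorname{gram}(\hat X,X)=\frac{\|\hat X\hat X^\top-XX^\top\|_1}{n^2},\qquad\operatorname{disp}(\hat X,X)=\min_U\frac1n\sum_i|U\hat x_i-x_i| .$$

The first is the one used in [6]. In the second, $U$ ranges over the isometries of $\mathbb R^d$.

**Lemma 4.** Assume (A1)–(A3). For every input $\hat D\in\mathcal D$, both errors of Algorithm 1 are at most $C\langle\hat D-D^*\rangle$.

The rate (5) cannot be improved, even if $\Omega$ is known and there are no outliers.

**Theorem 5.** Let the points satisfy (A1) and (A2), let $C_0r_0\le r\le1$, and let $\Delta>0$. There are a volume-preserving bijection $T$ of $\Omega$, a graph and measurements with the following properties.

- The points $x'_i=Tx_i$ satisfy (A2) with constants $2^dA$ and $2r_0$.
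- For both configurations, the graph contains every pair at distance at most $r$, no edge is longer than $2r$, and all measurement errors are at most $\Delta$ in absolute value.
- The squared-distance matrix $D'$ of the $x_i'$ satisfies $\langle D'-D^*\rangle\ge c\min\{\Delta/r^2,1\}$.

Consequently, every estimator has error at least $c\min\{\Delta/r^2,1\}$ on one of the two configurations. This holds both for $\langle\cdot\rangle$ and for $\operatorname{disp}$.

This lower bound uses the freedom that (A3) leaves for pairs slightly longer than $r$. If the graph is known to have an exact cutoff at $r$, its edge set carries further metric information. Theorem 3 still applies in that case, but we make no minimax claim for it.

## 4. Examples

### 4.1 Trace Minimization

Suppose $|\xi_{ij}|\le\Delta$ on every edge. Call $D\in\mathcal D$ *feasible* if $|D_{ij}-y_{ij}|\le\Delta$ on $\mathcal E$. The method of [6] selects a feasible matrix by minimizing $\operatorname{tr}Q$, and then truncates $Q$ to rank $d$.

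**Theorem 6.** Assume (A1)–(A3) with $\Omega$ convex. For every feasible $D$ and every pair at distance $\ell=|x_i-x_j|$,

$$-C\Delta(1+\ell/r)^4\le D_{ij}-D^*_{ij}\le C\Delta(1+\ell/r)^2.\tag{6}$$

In particular, the method of [6] satisfies $\operatorname{gram}(\hat X,X)\le C\Delta/r^4$.

For $\Delta\le r^4$ and $r\ge C(\log n/n)^{1/d}$, this matches the lower bound in (1).

The asymmetry in (6) explains the advantage of unfolding. A feasible configuration can shorten a long squared distance by order $\Delta/r^4$, but can lengthen it only by order $\Delta/r^2$. For the same reason, maximizing each $D_{ij}$ separately over the feasible set estimates *every* squared distance to within $C\Delta/r^2$.

### 4.2 Manifold Learning

Let $\Omega$ be a convex body or a $C^1$ domain. Let $\varphi$ be an injective $C^2$ map from a neighbourhood of $\Omega$ into a Euclidean space, whose Jacobian has orthonormal columns. We observe only $\varphi(x_1),\dots,\varphi(x_n)$, where the $x_i$ are independent with a density bounded above and below on $\Omega$. Set $y_{ij}=|\varphi(x_i)-\varphi(x_j)|^2$, and join $i$ and $j$ when $y_{ij}\le r^2$.

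**Corollary 7.** Let $r$ be a sufficiently large multiple of $(\log n/n)^{1/d}$, and choose $H$ and $\lambda$ as for (5). With probability tending to one, (2) followed by Algorithm 1 satisfies

$$\operatorname{disp}(\hat X,X)\le C'(\log n/n)^{2/d},$$

where $C'$ does not depend on $n$.

This rate is the square of the covering radius of the sample. Arias-Castro and Chau [1] showed that this order is minimax over samples with a given covering radius, and attained it for convex domains. Corollary 7 attains it in mean displacement, by one semidefinite program, and allows domains with holes.

The reward in (2) is essential here. For $\lambda=0$, the curved configuration $\varphi(x_i)$ has zero loss and is itself a solution.

## 5. Proofs

We first show that routes imply a compatibility condition in the spirit of [14], and that this condition bounds the error. Certifying such a condition by flows with edge capacities, and using it to choose $\lambda$ for an $\ell_1$ loss, is a technique from the analysis of the network Lasso in [8]. The passage from an upper bound on all distances to a two-sided average bound appears for MVU in [10]. Local affine dependencies, which our vectors $b_t$ are, were used for localization in [6, 11].

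### 5.1 A Compatibility Condition for Distances

**Lemma 8.** Let $D\in\mathcal D$ and $Z=D-D^*$. Every route for $\{i,j\}$ satisfies

$$\max\{Z_{ij},0\}\le\sum_{u<v}f[u,v]\,|Z_{uv}|,\qquad|Z_{ij}|\le\sum_{u<v}g[u,v]\,|Z_{uv}| .$$

*Proof.* Write $D_{uv}=|z_u-z_v|^2$. If the entries of $a\in\mathbb R^n$ sum to zero, expanding the squares gives

$$q(a):=-\sum_{u<v}a[u]a[v]Z_{uv}=\Big|\sum_ua[u]z_u\Big|^2-\Big|\sum_ua[u]x_u\Big|^2 .$$

Put $\zeta_t=\sum_ua_t[u]z_u$, so that $\sum_t\zeta_t=z_j-z_i$. By (3),

$$q(a_t)=|\zeta_t|^2-D^*_{ij}/m^2,\qquad q(b_t)=|\zeta_{t+1}-\zeta_t|^2 .$$

The identity $|\sum_t\zeta_t|^2=m\sum_t|\zeta_t|^2-\sum_{t<t'}|\zeta_t-\zeta_{t'}|^2$ therefore becomes

$$Z_{ij}=m\sum_{t=1}^mq(a_t)-\sum_{t<t'}|\zeta_t-\zeta_{t'}|^2.\tag{7}$$

The first term has absolute value at most $\sum_{u<v}f[u,v]|Z_{uv}|$. The subtracted sum is nonnegative, which proves the first claim. By Cauchy–Schwarz, each of its fewer than $m^2$ terms is at most $m\sum_tq(b_t)$. This proves the second claim. ∎

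Suppose $\mathcal G$ carries $(\mathcal O,\mathcal P)$ with constant $K$. Summing Lemma 8 over the routes of Definition 1 gives the *compatibility condition*: for all $Z\in\mathcal D-D^*$,

$$\frac1{|\mathcal E|}\sum_{\mathcal O}|Z_{ij}|\le\frac14\langle Z\rangle_{\mathcal E},\qquad\frac1{|\mathcal P|}\sum_{\mathcal P}\max\{Z_{ij},0\}\le K\langle Z\rangle_{\mathcal E}+\frac14\langle Z\rangle_{\mathcal P}.\tag{8}$$

**Lemma 9.** Suppose that $\mathcal G$ is connected, (8) holds, and $0<\lambda\le1/(8K)$. Then (2) has a solution, and every solution satisfies

$$\langle\hat D-D^*\rangle_{\mathcal E}\le8\bar\Delta,\qquad\langle\hat D-D^*\rangle_{\mathcal P}\le4\bar\Delta/\lambda .$$

*Proof.* Let $D\in\mathcal D$ and $Z=D-D^*$. The difference $|Z_{ij}-\xi_{ij}|-|\xi_{ij}|$ is at least $|Z_{ij}|-2|\xi_{ij}|$, and also at least $-|Z_{ij}|$. Use the first bound outside $\mathcal O$ and the second on $\mathcal O$. With (8), this gives

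$$\langle D-y\rangle_{\mathcal E}-\langle D^*-y\rangle_{\mathcal E}\ge\tfrac12\langle Z\rangle_{\mathcal E}-2\bar\Delta .$$

Since $-Z_{ij}=|Z_{ij}|-2\max\{Z_{ij},0\}$, condition (8) also gives

$$-\frac1{|\mathcal P|}\sum_{\mathcal P}Z_{ij}\ge\tfrac12\langle Z\rangle_{\mathcal P}-2K\langle Z\rangle_{\mathcal E}.$$

Add $\lambda$ times the second inequality to the first. As $2\lambda K\le1/4$, we obtain

$$F(D)-F(D^*)\ge\tfrac14\langle Z\rangle_{\mathcal E}+\tfrac\lambda2\langle Z\rangle_{\mathcal P}-2\bar\Delta .$$

Both bounds follow for every $D$ with $F(D)\le F(D^*)$. On this closed set the edge lengths are bounded. Connectivity and the triangle inequality then bound all entries, so the set is compact and the minimum is attained. ∎

### 5.2 Construction of Routes

Assume (A1)–(A3) from now on. We will often use the bound

$$N(p,s)\le Cns^d\qquad(p\in\mathbb R^d,\ s\ge r_0).\tag{9}$$

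It is trivial for $s>1/2$. Otherwise it follows from (A2), because a ball of radius $s$ containing $x_u$ lies in $B(x_u,2s)$.

The intermediate masses of our routes are the weights of local linear regression.

**Lemma 10.** Let $4Ar_0\le h\le1$ and $o\in\Omega$. The empirical covariance matrix of the points in $B(o,h)$ is at least $ch^2I$. Moreover, for every $p\in\mathbb R^d$ there is $w\in\mathbb R^n$, supported on those points, with

$$\sum_uw[u]=1,\qquad\sum_uw[u]x_u=p,\qquad|w[u]|\le C\,\frac{1+|p-o|/h}{nh^d}.$$

*Proof.* Let $\bar x$ and $\Sigma$ be the mean and covariance of these points. By (A1), $\Omega\cap B(o,h)$ contains a ball $B(o',h/A)$. For a unit vector $e$, consider the two balls of radius $h/(4A)$ centred at $o'\pm he/(2A)$. By (A2), each contains a fraction at least $c$ of the points in $B(o,h)$. Their projections onto $e$ are $h/(2A)$ apart, so $e^\top\Sigma e\ge ch^2$. For $x_u\in B(o,h)$, set

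$$w[u]=\frac{1+(p-\bar x)^\top\Sigma^{-1}(x_u-\bar x)}{N(o,h)} .$$

The two identities follow by summation. The bound follows from $\Sigma\succeq ch^2I$ and (A2). ∎

Fix such an $h$ and put $k=nh^d$. A *chain* for $\{i,j\}$, with $m\ge3$ steps and offset $\theta\ge1$, is a sequence $o_0=x_i,o_1,\dots,o_m=x_j$ in $\Omega$ such that

$$|o_t-o_{t-1}|\le3h,\qquad|o_t-p_t|\le\theta h .$$

A chain defines a route: for $0<t<m$, let $\nu_t$ be the vector of Lemma 10 with $o=o_t$ and $p=p_t$. The supports follow the chain, while the barycentres stay on the segment even if it leaves $\Omega$.

The vectors $a_t$ and $b_t$ are supported on points in $B(o_t,4h)$. Hence the loads vanish on pairs more than $8h$ apart. Apart from the contributions of $\delta_i$ and $\delta_j$, the entries of these vectors are at most $C\theta/k$ in absolute value. The mass $\delta_i$ occurs only in $a_1$ and $b_1$, and $\delta_j$ only in $a_m$ and $b_{m-1}$. Since $m\ge3$, they never occur together. Multiplying entries at $u\ne v$ gives

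$$f[u,v]\le C\theta^2m\,\Lambda[u,v],\qquad g[u,v]\le C\theta^2m^3\Lambda[u,v],\tag{10}$$

where

$$\Lambda[u,v]=\frac{\mathbf 1\big[\{u,v\}\cap\{i,j\}\ne\emptyset\big]}{k}+\frac{\#\{1\le t\le m:|o_t-x_u|\le4h\}}{k^2}.\tag{11}$$

**Lemma 11.** Let $4Ar_0\le h\le1$ and $M\ge1$. Let $\mathcal S$ be a set of pairs at distance at most $Mh$, with each node in at most $\sigma nh^d$ of them. Then $\mathcal S$ has routes whose total full load is at most $CM^{d+6}\sigma$ on pairs at distance at most $8h$, and zero on all other pairs.

*Proof.* Join each pair by a path in $\Omega$ of length at most $AMh$, and cut it into $m=\lceil AM\rceil+2$ equal pieces. This gives a chain with $\theta=(A+1)M$, so $\theta^2m^3\le CM^5$.

Fix $\{u,v\}$ and sum (11) over $\mathcal S$. At most $2\sigma k$ pairs meet $\{u,v\}$, so the first term contributes at most $2\sigma$. A chain that comes within $4h$ of $x_u$ starts within $(AM+4)h$ of it. By (9), there are at most $CM^dk$ such starting nodes. Each has at most $\sigma k$ chains, of $m$ steps each. The second term therefore contributes at most $CM^{d+1}\sigma$. Now apply (10). ∎

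### 5.3 Proof of Lemma 2

Put $\rho=Hr$, $h=r/8$ and $h'=\rho/(16A)$. Both $h$ and $h'$ are at least $4Ar_0$ when $C_0$ is large.

*The set $\mathcal P$.* Two nodes at distance $\ell>0$ are joined by a path with at most $\lceil2A\ell/r\rceil$ edges. To see this, cut a path from (A1) into pieces of length at most $r/2$. Then replace each interior cut point by a sample point within $r_0\le r/4$, which exists by (A2).

Thus $\mathcal G$ is connected, with diameter at most $3A/r$, and so $h'\le1$. Also, $\mathcal P$ contains all pairs at distance at most $8h'$, and only pairs at distance at most $A\rho$. Applying (A2) at a sample point gives $nr_0^d\ge1/A$, so $N(x_i,h')\ge2$ for large $C_0$. By (A2) and (9), it follows that

$$cn^2\rho^d\le|\mathcal P|\le Cn^2\rho^d,\qquad|\mathcal E|\le Cn^2r^d.\tag{12}$$

*Outliers.* By (9), each node lies on at most $Cc_0nh^d$ outliers. Apply Lemma 11 to $\mathcal O$ at scale $h$, with $M=8A$. Since $8h=r$, the total full load is at most $Cc_0\mathbf 1_{\mathcal E}$. For small $c_0$, this is the first condition of Definition 1.

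*Obstructed pairs.* Call $\{i,j\}\in\mathcal P$ obstructed if some point of $[x_i,x_j]$ is at distance more than $h$ from $\Omega$. In that case $[x_i,p']\not\subset\Omega$ for every $p'\in\Omega\cap B(x_j,h)$, because corresponding points of the two segments are within $h$ of each other.

Fix $i$ and let $j$ range over its obstructed partners. The sets $\Omega\cap B(x_j,h)$ lie in $B(x_i,2A\rho)$. Each has volume at least $ch^d$ by (A1), and by (9) no point lies in more than $Cnh^d$ of them. Comparing volumes shows that $i$ has at most $Cn\rho^d\,\omega(2A\rho)$ obstructed partners.

Apply Lemma 11 to the obstructed pairs at scale $h'$, with $M=16A^2$ and $\sigma=Cc_0$. Since $f\le g$, their total stretching load is at most $Cc_0\mathbf 1_{\mathcal P}$. For small $c_0$, this is at most $\frac14\mathbf 1_{\mathcal P}$.

*Unobstructed pairs.* For all remaining pairs of $\mathcal P$, use the same number of steps $m=\lceil8AH\rceil$. Then $|p_t-p_{t-1}|\le h$. Let $o_t$ be a point of $\Omega$ nearest to $p_t$. This is a chain at scale $h$ with $\theta=1$, so its loads are supported on $\mathcal E$.

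Fix an edge $\{u,v\}$ and sum (11) over these pairs, with $k=nh^d$. By (9), the first term contributes at most $Cn\rho^d/k$. For the second term, fix $t$ and put $\tau=t/m$. A pair contributes at step $t$ only if

$$|(1-\tau)x_i+\tau x_j-x_u|\le5h .$$

Both endpoints then lie within $A\rho+5h$ of $x_u$. If $\tau\ge1/2$, there are at most $Cn\rho^d$ choices of $i$. Each confines $x_j$ to a ball of radius $10h$, which leaves at most $Ck$ choices of $j$. If $\tau<1/2$, exchange the roles of $i$ and $j$. Summed over $t$, the second term contributes at most $Cmn\rho^d/k$.

By (10) and (12), the total stretching load of these pairs on $\{u,v\}$ is at most

$$Cm^2\,\frac{n\rho^d}{k}\le CH^2\,\frac{|\mathcal P|}{|\mathcal E|}.$$

Adding the load of the obstructed pairs gives the second condition of Definition 1. ∎

### 5.4 Proof of Theorem 3

Choose $c_1$ so that $c_1/H^2\le1/(8K)$. By Lemmas 2 and 9, a solution exists and $Z=\hat D-D^*$ satisfies $\langle Z\rangle_{\mathcal P}\le4\bar\Delta/\lambda$.

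Apply Lemma 11 to the set of all pairs at scale $h'$, with $M=1/h'$ and $\sigma=(h')^{-d}$. The total full load is at most $C\rho^{-2d-6}\mathbf 1_{\mathcal P}$. Lemma 8 and (12) give $\langle Z\rangle\le C\rho^{-d-6}\langle Z\rangle_{\mathcal P}$, which proves (4).

Some two sample points are at least $1-2r_0\ge1/2$ apart, so the diameter of $\mathcal G$ is at least $1/(2Ar)$. In case (a), we therefore have $1/(2A)\le Hr\le3A$, and $\omega=0$. In case (b), take $\rho_0\le1/(2A)$ so small that $\omega\le c_0$ on $(0,2A\rho_0]$. Then $H$ is at most the diameter of $\mathcal G$, and $\rho_0/2\le Hr\le\rho_0$. In both cases (5) follows from (4). ∎

### 5.5 Proof of Lemma 4

Let $Z=\hat D-D^*$ and $\eta=\langle Z\rangle$. Since $\hat Q-XX^\top=-\frac12JZJ$ and $Z$ has zero diagonal,

$$\|\hat Q-XX^\top\|_1\le2n^2\eta,\qquad|\operatorname{tr}(\hat Q-XX^\top)|\le n\eta/2 .$$

Lemma 10 with $h=1$ gives $X^\top X\succeq cnI$. Hence the rows of $V=X(X^\top X)^{-1}$ have norm at most $C/n$. The entries of the rank-$d$ projection $\Pi=VX^\top$ are also at most $C/n$ in absolute value. By the variational characterization of the sum of the $d$ largest eigenvalues,

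$$\operatorname{tr}(\hat X\hat X^\top)\ge\operatorname{tr}(\Pi\hat Q)\ge\operatorname{tr}(XX^\top)-Cn\eta .$$

So the positive semidefinite matrix $R=\hat Q-\hat X\hat X^\top$ has trace at most $Cn\eta$. From $|R_{ij}|\le(R_{ii}+R_{jj})/2$ we get $\|R\|_1\le Cn^2\eta$. Therefore $W=\hat X\hat X^\top-XX^\top$ satisfies $\|W\|_1\le Cn^2\eta$, which is the first claim.

For the second claim, put $G=\hat X^\top V$. Then

$$\hat XG=X+WV,\qquad G^\top G=I+V^\top WV .$$

The rows of $WV$ have mean norm at most $C\eta$, and $V^\top WV$ has operator norm at most $C\eta$. Suppose $\eta\le c$. In the polar decomposition $G=OS$, with $O$ orthogonal, we then have $\|S^{-1}-I\|_{\rm op}\le C\eta$. The claim follows from $\hat XO=(X+WV)S^{-1}$.

If $\eta>c$, the mean norm of the rows of $\hat X-X$ is at most $(\operatorname{tr}\hat Q/n)^{1/2}+1\le(1+\eta)^{1/2}+1\le C\eta$. ∎

### 5.6 Proof of Theorem 5

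Put $s=1/(4A)$. By (A1), we may translate $\Omega$ so that it contains $B(0,4s)$. Let $\alpha=\min\{\Delta/(16r^2),1/12\}$. Let $\chi$ equal $1$ on $[0,s]$, equal $0$ on $[2s,\infty)$, and be linear in between. Define $Tp$ by rotating the first two coordinates of $p$ through the angle $\alpha\chi(|p|)$.

The map $T$ rotates each sphere about the origin and fixes all points outside $B(0,2s)$. It is therefore a volume-preserving bijection of $\Omega$. Differentiation shows that $T-\mathrm{id}$ is $3\alpha$-Lipschitz. So $T$ changes distances by a factor in $[1-3\alpha,1+3\alpha]\subset[3/4,5/4]$, which gives the claim about (A2).

Join the pairs with $|x_i-x_j|\le3r/2$ and set $y_{ij}=D^*_{ij}$. This graph has the stated properties for both configurations. On each edge,

$$|D'_{ij}-y_{ij}|\le(6\alpha+9\alpha^2)\tfrac94r^2\le16\alpha r^2\le\Delta .$$

Let $e_1,e_2$ be the first two coordinate vectors of $\mathbb R^d$. For $p\in B(se_1/2,s/8)$ and $p'\in B(3se_2,s/8)$,

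$$\begin{aligned}|p-p'|^2-|Tp-Tp'|^2&=2\sin\alpha\,(p_1p_2'-p_2p_1')-2(1-\cos\alpha)(p_1p_1'+p_2p_2')\\&\ge2s^2(\sin\alpha-\alpha^2)\ \ge\ s^2\alpha .\end{aligned}$$

By (A2), each of these two balls contains at least $cn$ points. Hence $\langle D'-D^*\rangle\ge c\alpha$. Both configurations have diameter at most one, so their mean displacement is at least $\langle D'-D^*\rangle/4$. They produce the same data, and the triangle inequality completes the proof. ∎

### 5.7 Proofs of Theorem 6 and Corollary 7

*Theorem 6.* For a feasible $D$, the matrix $Z=D-D^*$ satisfies $|Z_{uv}|\le2\Delta$ on $\mathcal E$. Take $h=r/8$ and $m=3+\lceil\ell/h\rceil$. By convexity, $o_t=p_t$ is a chain with $\theta=1$, and its loads are supported on $\mathcal E$. By Lemma 10 and (9), each $\nu_t$ has $\ell_1$ norm at most $C$. Hence

$$\sum_{u<v}f[u,v]\le Cm^2,\qquad\sum_{u<v}g[u,v]\le Cm^4,$$

and Lemma 8 gives (6).

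A trace minimizer $Q$ satisfies $Q\mathbf 1=0$, since otherwise $JQJ$ would give the same distances with a smaller trace. The output of [6] is therefore that of Algorithm 1 on a feasible matrix, and Lemma 4 applies. ∎

*Corollary 7.* Let $p,p'\in\Omega$ be at a sufficiently small distance $\ell$. The image of $[p,p']$ under $\varphi$ is a unit-speed curve $\gamma$ with $|\gamma''|\le L$, where $L$ depends only on $\varphi$ and $\Omega$. Thus

$$0\le\ell^2-|\varphi(p)-\varphi(p')|^2=\frac12\int_0^\ell\!\!\int_0^\ell|\gamma'(t)-\gamma'(t')|^2\,dt\,dt'\le\frac{L^2\ell^4}{12}.$$

By injectivity and compactness, the inverse of $\varphi$ on $\varphi(\Omega)$ is uniformly continuous. For small $r$, the graph therefore contains all pairs with $\ell\le r$ and none with $\ell>2r$. On the event that (A2) holds, Theorem 3 applies with $\mathcal O=\emptyset$ and $\bar\Delta\le\frac43L^2r^4$. By Lemma 4, the mean displacement is $O(r^2)$. ∎

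## 6. Conclusions

Noisy local distances allow a relaxed configuration to contract by order $\Delta/r^4$, but to expand only by order $\Delta/r^2$. Trace minimization suffers the first rate. Unfolding with an $\ell_1$ loss attains the second, which is minimax optimal under (A1)–(A3) for convex and $C^1$ domains. It does so with a constant fraction of adversarial outliers at every node, using a regularization weight of order $H^{-2}$.

We have not optimized the admissible fraction of outliers, and Theorem 3 controls the average error rather than the largest one. It would also be of interest to treat domains with re-entrant corners, where $\omega$ does not tend to zero, and independent noise, where averaging should permit faster rates.

## References

[1] E. Arias-Castro and P. A. Chau. Minimax estimation of distances on a surface and minimax manifold learning in the isometric-to-convex setting. *Information and Inference*, 2023.

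[2] E. Arias-Castro, A. Javanmard and B. Pelletier. Perturbation bounds for Procrustes, classical scaling, and trilateration, with applications to manifold learning. *J. Mach. Learn. Res.* 21, 2020.

[3] E. Arias-Castro and B. Pelletier. On the convergence of maximum variance unfolding. *J. Mach. Learn. Res.* 14, 2013.

[4] P. Biswas, T.-C. Liang, K.-C. Toh, Y. Ye and T.-C. Wang. Semidefinite programming approaches for sensor network localization with noisy distance measurements. *IEEE Trans. Autom. Sci. Eng.* 3, 2006.

[5] K. N. Chaudhury, Y. Khoo and A. Singer. Global registration of multiple point clouds using semidefinite programming. *SIAM J. Optim.* 25, 2015.

[6] A. Javanmard and A. Montanari. Localization from incomplete noisy distance measurements. *Found. Comput. Math.* 13, 2013.

[7] F. John. Rotation and strain. *Comm. Pure Appl. Math.* 14, 1961.

[8] A. Jung, N. Tran Quang and A. Mara. When is network Lasso accurate? arXiv:1704.02107, 2017.

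[9] S. Oh, A. Montanari and A. Karbasi. Sensor network localization from local connectivity: performance analysis for the MDS-MAP algorithm. *IEEE Information Theory Workshop*, 2010.

[10] A. Paprotny and J. Garcke. On a connection between maximum variance unfolding, shortest path problems and Isomap. *AISTATS*, 2012.

[11] A. Singer. A remark on global positioning from local distances. *Proc. Natl. Acad. Sci.* 105, 2008.

[12] A. Tasissa and R. Lai. Exact reconstruction of Euclidean distance geometry problem using low-rank matrix completion. *IEEE Trans. Inf. Theory* 65, 2019.

[13] J. B. Tenenbaum, V. de Silva and J. C. Langford. A global geometric framework for nonlinear dimensionality reduction. *Science* 290, 2000.

[14] S. van de Geer and P. Bühlmann. On the conditions used to prove oracle results for the Lasso. *Electron. J. Stat.* 3, 2009.

[15] K. Q. Weinberger and L. K. Saul. Unsupervised learning of image manifolds by semidefinite programming. *Int. J. Comput. Vis.* 70, 2006.
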